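# Fixed Points of Multi-Valued Bregman Nonexpansive Mappings: the Critical Hölder Exponent 1/2 for Lim's Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask whether a multi-valued self-mapping of a bounded closed convex set must have a fixed point if it is nonexpansive for the Pompeiu–Hausdorff distance built from a Bregman distance $D_f$. For compact convex values the answer is yes in every reflexive Banach space, provided $f$ is totally convex, Fréchet differentiable and bounded on the set. For compact values, as in Lim's theorem, the answer depends on the smoothness of $f$. On the unit ball of an infinite-dimensional Hilbert space, it is yes for all sufficiently $C^{2,\alpha}$-small perturbations $f$ of $\frac12\|\cdot\|^2$ if and only if $\alpha>1/2$. For $\alpha<1/2$ there are counterexamples already in $\mathbb R^{12}$. As an application, the analogue of Lim's theorem fails for the Lyapunov functional of a smooth, uniformly convex norm on $\mathbb R^{13}$.

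2020 *Mathematics Subject Classification.* 47H10, 47H04, 47H09, 53C22.

*Key words and phrases.* Multi-valued Bregman nonexpansive mapping; Pompeiu–Hausdorff distance; Lim's theorem; Hessian metric; Hölder exponent.

## 1. INTRODUCTION

Fixed points of multi-valued mappings describe solutions of inclusions and equilibrium problems. Many iterative methods for finding them in Banach spaces measure progress by a Bregman distance; see Shahzad and Zegeye [17] and Zegeye et al. [19]. These methods assume that a fixed point exists. We study when the assumption holds automatically.

We first fix the notation. Let $C$ be a nonempty, closed and convex subset of a real Banach space $E$. Write $N(C)$ for the family of nonempty subsets of $C$, $K(C)$ for the compact ones, and $CB(C)$ for the closed, convex and bounded ones. For $T:C\to N(C)$, put $F(T)=\{p\in C:p\in Tp\}$.

The *Bregman distance* of a differentiable convex function $f:E\to\mathbb R$ is
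$$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle .$$
The function $f$ is *totally convex* if $\inf\{D_f(y,x):\|y-x\|=t\}>0$ for all $x\in E$ and $t>0$. For $f=\frac12\|\cdot\|^2$, the function $\phi=2D_f$ is the *Lyapunov functional*. Following [19], set
$$d(a,Y)=\inf_{b\in Y}D_f(a,b),\qquad \mathcal H(W,Y)=\max\Big\{\sup_{a\in W}d(a,Y),\ \sup_{b\in Y}d(b,W)\Big\}.$$
In [19] these formulas are used on $CB(C)$. We use them on all of $N(C)$.

**Definition 1.1** ([19]). A mapping $T:C\to N(C)$ is *Bregman nonexpansive* if $\mathcal H(Tx,Ty)\le D_f(x,y)$ for all $x,y\in C$.

Since $\mathcal H$ is symmetric, this is equivalent to
$$\inf_{b\in Ty}D_f(a,b)\le\min\{D_f(x,y),D_f(y,x)\}\qquad(x,y\in C,\ a\in Tx).\tag{1.1}$$

For the norm, existence theory goes back to Markin [13] and Lami Dozo [8]. Lim proved the following theorem in 1974.

**Theorem 1.1** ([9]). *Let $C$ be a nonempty, bounded, closed and convex subset of a uniformly convex Banach space. Every $T:C\to K(C)$ that is nonexpansive for the Pompeiu–Hausdorff metric of the norm has a fixed point.*

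For single-valued mappings, Bregman distances require very little of the space. The next statement is a special case of a result of Muoi and Wong; see also Huang et al. [6].

**Theorem 1.2** ([14, Theorem 3.2]). *Let $E$ be reflexive, and let $f$ be a strongly coercive Bregman function, in the sense of [14], that is bounded on bounded sets. If $T:C\to C$ has a bounded orbit and $D_f(Tx,Ty)\le D_f(x,y)$ for all $x,y\in C$, then $T$ has a fixed point.*

Neither proof applies to Definition 1.1. The first applies Nadler's theorem [15] to $\lambda T+(1-\lambda)x_0$, but a homothety need not decrease $D_f$. The second compares a whole orbit with one image point, whereas in (1.1) the point $b$ depends on $a$.

Say that $C$ has the *Lim property for $f$* if every Bregman nonexpansive $T:C\to K(C)$ has a fixed point.

**Question 1.** *Do bounded closed convex sets have the Lim property for $f$? Is this true at least when $f$ is close to $\frac12\|\cdot\|^2$ on a Hilbert space?*

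In this paper we show that the answer to the first part is no. For the second part we find the exact sense of closeness on the Hölder scale.

- Mappings with compact *convex* values have fixed points in every reflexive space, under mild conditions on $f$ (Theorem 3.1).
- In a Hilbert space, suppose that $f$ is strongly convex and that its Hessian is bounded and $\alpha$-Hölder on $C$, where $\alpha>1/2$. If the Hölder constant is small relative to the size of $C$, then $C$ has the Lim property (Theorem 3.2).
- For $\alpha\le1/2$, arbitrarily $C^{2,\alpha}$-small smooth perturbations of $\frac12\|\cdot\|^2$ destroy the Lim property of the unit ball. Dimension $12$ suffices for $\alpha<1/2$, and infinite dimension suffices for $\alpha=1/2$ (Theorem 3.3).

The last two results rest on the geodesics of the Hessian metric $\nabla^2f$, and some ideas come from geometry. Condition (1.1) can be read as a pursuit game in which $a$ must keep away from $x$. López-Acedo, Nicolae and Piątek [10] related the Lion and Man game to fixed points. Bramson, Burdzy and Kendall [1] extracted infinite local geodesics from successful evasion.

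De Lellis and Inauen [3] found the exponent $1/2$ to be critical for the Levi-Civita connection of $C^{1,\alpha}$ isometric embeddings. As in their work, we pair two Hölder functions above the threshold and use fast oscillations below it. We know of no earlier fixed point theorem with such a threshold.

## 2. PRELIMINARIES

The gradient of a Fréchet differentiable convex function is norm continuous [16]. If $f$ is totally convex, then $D_f(y_n,x)\to0$ implies $y_n\to x$, because $D_f(\cdot,x)$ is convex and vanishes at $x$.

Let $H$ be a real Hilbert space. For $f\in C^2(H)$, Taylor's formula gives
$$D_f(x,x+v)=\int_0^1s\,\langle v,\nabla^2f(x+sv)v\rangle\,ds,\tag{2.1}$$
and $D_f(x+v,x)$ is the same integral with weight $1-s$. Hence, for smooth $f$,
$$D_f(x,x+v)-D_f(x+v,x)=\tfrac16\nabla^3f(x)(v,v,v)+O(\|v\|^4).\tag{2.2}$$

For $0<\alpha\le1$, let $[\,\cdot\,]_\alpha$ denote the $\alpha$-Hölder seminorm, and put
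$$\|\psi\|_{2,\alpha}=\|\psi\|_\infty+\|\nabla\psi\|_\infty+\|\nabla^2\psi\|_\infty+[\nabla^2\psi]_\alpha .$$
The mean of a function $v$ over an interval $I$ is denoted by $v_I$. We need three classical results.

**Lemma 2.1** (Kakutani [7]). *A multi-valued self-mapping of a nonempty compact convex subset of $\mathbb R^m$, with closed graph and nonempty convex values, has a fixed point.*

**Lemma 2.2** (Young [18]; see [4] for vector values). *Let $1/2<\alpha\le1$, and let $u,w:[a,b]\to H$ be $\alpha$-Hölder. Then the Riemann–Stieltjes integral $\int_a^b\langle u,dw\rangle$ exists, and*
$$\Big|\int_a^b\langle u-u(a),dw\rangle\Big|\le c_\alpha[u]_\alpha[w]_\alpha(b-a)^{2\alpha}.$$

**Lemma 2.3** (Campanato [2]). *Let $0<\alpha\le1$ and $v\in L^2([a,b];H)$. Suppose that $\int_I\|v-v_I\|^2\le A^2|I|^{1+2\alpha}$ for every subinterval $I$. Then $v$ has a representative with $[v]_\alpha\le c_\alpha A$.*

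## 3. MAIN RESULT

Throughout this section, $C$ is nonempty, bounded, closed and convex. The positive results use the following conditions.

**Assumptions**

- **(A1)** $E$ is reflexive, and $f:E\to\mathbb R$ is convex, Fréchet differentiable, totally convex and bounded on $C$.
- **(A2)** $E=H$ is a Hilbert space, $f\in C^2(H)$, and $g:=\nabla^2f$ satisfies $g\ge\mu I$ on $H$ for some $\mu>0$. Moreover, $g(x)\le\Lambda I$ and $\|g(x)-g(y)\|\le\kappa\|x-y\|^\alpha$ for all $x,y\in C$.

Note that (A2) implies (A1). The first lemma adapts the Bregman–Opial argument of [6].

**Lemma 3.1.** *Suppose that (A1) holds and that $T:C\to K(C)$ is Bregman nonexpansive. Suppose there are nets $x_\lambda\in C$ and $u_\lambda\in Tx_\lambda$ with*
$$u_\lambda-x_\lambda\rightharpoonup0,\qquad\liminf\,(f(u_\lambda)-f(x_\lambda))\ge0 .$$
*Then $F(T)\ne\emptyset$.*

*Proof.* Pass to a subnet with $x_\lambda\rightharpoonup p\in C$, so that also $u_\lambda\rightharpoonup p$. By (1.1) and compactness, there is $v_\lambda\in Tp$ with $D_f(u_\lambda,v_\lambda)\le D_f(x_\lambda,p)$. That is,
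$$f(u_\lambda)-f(x_\lambda)+f(p)-f(v_\lambda)-\langle u_\lambda-v_\lambda,\nabla f(v_\lambda)\rangle\le-\langle x_\lambda-p,\nabla f(p)\rangle .$$
Along a further subnet, $v_\lambda\to v\in Tp$ and $\nabla f(v_\lambda)\to\nabla f(v)$ in norm. Taking limits gives $D_f(p,v)\le0$. Hence $p=v\in Tp$. □

**Theorem 3.1.** *Suppose that (A1) holds. Then every Bregman nonexpansive $T:C\to K(C)$ with convex values has a fixed point.*

*Proof.* For a finite set $\lambda=\{x_1^*,\dots,x_m^*\}\subset E^*$, put $\Pi x=(\langle x,x_i^*\rangle)_{i\le m}$. For $z$ in the compact convex set $\Pi(C)$, let $x(z)$ be the unique minimizer over $C$ of
$$\varphi_z(x)=f(x)+|\Pi x-z|^2 .$$
The optimality condition gives $D_f(y,x(z))\le\varphi_z(y)-\varphi_z(x(z))$ for $y\in C$. If $z_n\to z$, then $\varphi_{z_n}\to\varphi_z$ uniformly on $C$, and therefore $x(z_n)\to x(z)$.

Let $u_n\in Tx(z_n)$, and choose $v_n\in Tx(z)$ with $D_f(u_n,v_n)\to0$. Along a subsequence, $v_n\to v\in Tx(z)$. Then
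$$D_f(u_n,v)=D_f(u_n,v_n)+D_f(v_n,v)+\langle u_n-v_n,\nabla f(v_n)-\nabla f(v)\rangle\to0,$$
so $u_n\to v$. Thus $z\mapsto\Pi(Tx(z))$ has closed graph.

By Lemma 2.1, there are $z$ and $u_\lambda\in Tx(z)$ with $\Pi u_\lambda=z$. Put $x_\lambda=x(z)$. The inequality $\varphi_z(x_\lambda)\le\varphi_z(u_\lambda)$ gives
$$\sum_{x^*\in\lambda}\langle u_\lambda-x_\lambda,x^*\rangle^2\le f(u_\lambda)-f(x_\lambda)\le2\sup_C|f| .$$
Direct the finite sets $\lambda$ by inclusion. Any given multiple of a functional eventually belongs to $\lambda$, so $u_\lambda-x_\lambda\rightharpoonup0$. Lemma 3.1 completes the proof. □

To treat nonconvex values we pass to a length metric. Under (A2), define for $x,y\in C$
$$\sigma(x,y)=\langle x-y,\nabla f(x)-\nabla f(y)\rangle,\qquad\rho(x,y)=\inf\sum_i\sqrt{\sigma(x_i,x_{i+1})},$$
where the infimum is over finite chains in $C$ from $x$ to $y$.

**Lemma 3.2.** *Suppose that (A2) holds. Then $\rho$ is a metric with the following properties.*

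1. *$\sqrt\mu\,\|x-y\|\le\rho(x,y)\le\sqrt{\sigma(x,y)}\le\sqrt\Lambda\,\|x-y\|$, and $\rho^2/\sigma\to1$ uniformly as $\|x-y\|\to0$.*
2. *If $\rho(x,y)<Nh$, there are $x=x_0,\dots,x_N=y$ in $C$ with $\rho(x_i,x_{i+1})<h$.*
3. *If $T:C\to N(C)$ is Bregman nonexpansive and $a\in Tx$, then $\inf_{b\in Ty}\rho(a,b)\le\rho(x,y)$.*

*Proof.* The inequalities in (1) follow from $\mu I\le g\le\Lambda I$. A chain whose sum is at most $\sqrt{\sigma(x,y)}$ stays within $\sqrt{\Lambda/\mu}\,\|x-y\|$ of $x$. In that region, $\sigma(u,v)=(1+o(1))\langle u-v,g(x)(u-v)\rangle$. The triangle inequality for the norm defined by $g(x)$ then gives the limit in (1).

Divide a segment $[x,y]$ into $n$ equal parts. Then $\sum\sigma(x_i,x_{i+1})=\sigma(x,y)/n$, so $\sum\sqrt{\sigma(x_i,x_{i+1})}\le\sqrt{\sigma(x,y)}$. Thus the chains defining $\rho$ may be taken arbitrarily fine. Cutting a fine chain into $N$ nearly equal pieces proves (2).

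For (3), take a fine chain $(x_i)$ from $x$ to $y$. Starting from $a_0=a$, use (1.1) to choose $a_{i+1}\in Tx_{i+1}$ with
$$D_f(a_i,a_{i+1})\le(1+o(1))D_f(x_i,x_{i+1}),$$
where $o(1)$ tends to zero with the mesh. By (2.1), $2D_f/\sigma\to1$ uniformly at small distances. Hence $\sum\sqrt{\sigma(a_i,a_{i+1})}\le(1+o(1))\sum\sqrt{\sigma(x_i,x_{i+1})}$. □

Recall that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup p$ and $d(x_n,Tx_n)\to0$ imply $p\in Tp$.

**Theorem 3.2.** *Suppose that (A2) holds with $1/2<\alpha\le1$. There is $\varepsilon_0=\varepsilon_0(\alpha,\mu,\Lambda)>0$ such that, if*
$$\kappa\,(\operatorname{diam}C)^\alpha\le\varepsilon_0,$$
*then every Bregman nonexpansive $T:C\to N(C)$ satisfies*
$$\inf\{\|x-u\|:x\in C,\ u\in Tx\}=0 .$$
*If, in addition, $T$ has compact values or $I-T$ is demiclosed at zero, then $F(T)\neq\emptyset$.*

*Proof.* The last assertion follows from the first, by Lemma 3.1 or by weak compactness. For the first, suppose that
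$$\delta:=\inf\{\rho(x,u):x\in C,\ u\in Tx\}>0 .$$
Below, $c$ denotes constants depending only on $\alpha,\mu,\Lambda$.

**Step 1. An infinite local geodesic.** Fix $N$ and put $h=(\delta+1/N)/N$. By Lemma 3.2(2), there are $x_0,\dots,x_N$ with $x_N\in Tx_0$ and $\rho(x_i,x_{i+1})<h$. By Lemma 3.2(3), we can continue the sequence inductively so that
$$x_{i+N}\in Tx_i,\qquad\rho(x_i,x_{i+1})<h\qquad(i\ge0).$$
Since $\rho(x_i,x_{i+N})\ge\delta$, we have $kh-1/N\le\rho(x_i,x_{i+k})\le kh$ for $0\le k\le N$. Put $\gamma_N(t)=x_{\lfloor tN/\delta\rfloor}$.

Pass to an ultrapower of $H$ over a free ultrafilter on $\mathbb N$, which is again a Hilbert space [5]. The classes of sequences in $C$ form a convex set $\widetilde C$ of the same diameter. The maps $\nabla f,g,\sigma,\rho$ induce maps on $\widetilde C$, for which we keep the same symbols. The bounds on $g$, the triangle inequality for $\rho$ and Lemma 3.2(1) persist, as does the estimate
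$$\|\nabla f(y)-\nabla f(x)-g(x)(y-x)\|\le\kappa\|y-x\|^{1+\alpha}.$$

The class $\gamma(t)$ of $(\gamma_N(t))_N$ defines a curve $\gamma:[0,\infty)\to\widetilde C$ with
$$\rho(\gamma(s),\gamma(t))=|s-t|\qquad\text{whenever }|s-t|\le\delta.\tag{3.1}$$
This curve is Lipschitz. Put $v=\dot\gamma$ and $G=g\circ\gamma$. Then $[G]_\alpha\le c\kappa$, and almost everywhere
$$(\nabla f\circ\gamma)'=Gv,\qquad\langle v,Gv\rangle=1,\qquad\Lambda^{-1/2}\le\|v\|\le\mu^{-1/2}.$$

**Step 2. Regularity.** Let $I=[t_0,t_0+\ell]$ with $\ell\le\delta$, and put $G_0=G(t_0)$. From (3.1) and $\rho^2\le\sigma$ we get $1\le\langle v_I,(Gv)_I\rangle$. Equivalently, $\int_I\langle v-v_I,Gv\rangle\le0$. Therefore
$$\mu\int_I\|v-v_I\|^2\le\int_I\langle v-v_I,G_0v\rangle\le\int_I\langle v-v_I,(G_0-G)v\rangle\le c\kappa\ell^\alpha\int_I\|v-v_I\| .$$
By the Cauchy–Schwarz inequality and Lemma 2.3, $v$ is locally $\alpha$-Hölder. (Lytchak [11] proved such regularity for geodesics of $C^{1,\alpha}$ submanifolds. For general Hölder metrics, see [12].)

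Put $L=3\sqrt\Lambda\operatorname{diam}C$, and let $\beta<\infty$ be the $\alpha$-Hölder seminorm of $v$ on $[0,L]$. We shall bound $\beta$ independently of $\delta$.

**Step 3. Variation towards a chord.** Now let $I=[t_0,t_0+\ell]\subset[0,L]$ have any length, and put
$$Y(t)=\gamma(t)-\gamma(t_0)-(t-t_0)v_I .$$
Then $Y$ vanishes at both ends of $I$. The chord $\gamma-Y$ lies in $\widetilde C$ by convexity.

Let $\chi$ be smooth, with $0\le\chi\le1$ and support in an interval of length at most $\delta$. Let $I'$ be the intersection of that interval with $I$, and put $Z=\chi Y$. For $0<s\le1$, the curve $\gamma_s=\gamma-sZ$ lies in $\widetilde C$ and agrees with $\gamma$ at the ends of $I'$.

Since $\rho\le\sqrt\sigma$, (3.1) shows that the $g$-length of $\gamma_s$ on $I'$ is at least $|I'|$. The Cauchy–Schwarz inequality gives
$$\int_{I'}\langle\dot\gamma_s,d(\nabla f\circ\gamma_s)\rangle\ge|I'|=\int_{I'}\langle v,Gv\rangle .$$
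Write $\nabla f\circ\gamma_s=\nabla f\circ\gamma-sG^sZ$, where $G^s=\int_0^1g(\gamma-rsZ)\,dr$. Expanding and dividing by $s$, we obtain
$$\int_I\langle\dot Z,Gv\rangle+\int_I\langle v-s\dot Z,d(G^sZ)\rangle\le0 .$$

As $s\to0$, the functions $G^sZ$ converge uniformly to $GZ$ with bounded $\alpha$-Hölder seminorms. They therefore converge in $C^{0,\alpha'}$ for $1/2<\alpha'<\alpha$, and Lemma 2.2 lets us pass to the limit. The limiting inequality is linear in $Z$. Summing it over a partition of unity gives
$$\int_I\langle\dot Y,Gv\rangle+\int_I\langle v,d(GY)\rangle\le0.\tag{3.2}$$

**Step 4. The geodesic is almost straight.** Put $G_0=G(t_0)$ and $W=(G-G_0)Y$. Since $\dot Y=v-v_I$ has mean zero, (3.2) becomes
$$2\int_I\langle\dot Y,G_0\dot Y\rangle\le-\int_I\langle\dot Y,(G-G_0)v\rangle-\int_I\langle v,dW\rangle .$$
On $I$ we have $\|\dot Y\|\le\beta\ell^\alpha$, $\|Y\|\le\beta\ell^{1+\alpha}$ and $[Y]_\alpha\le\beta\ell$. Hence $[W]_\alpha\le c\kappa\beta\ell^{1+\alpha}$. As $W$ vanishes at both ends of $I$, Lemma 2.2 gives
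$$\int_I\|v-v_I\|^2\le c\kappa\beta\,\ell^{1+2\alpha}+c\kappa\beta^2\ell^{1+3\alpha}.$$

By Lemma 2.3, $\beta^2\le c\kappa\beta+c\kappa L^\alpha\beta^2$. If $\varepsilon_0$ is small, this yields $\beta\le2c\kappa$, and then $\beta L^\alpha\le\frac12\Lambda^{-1/2}$. Consequently
$$\|\gamma(L)-\gamma(0)\|\ge L\big(\|v(0)\|-\beta L^\alpha\big)\ge\tfrac32\operatorname{diam}C .$$
This is impossible, because $\delta>0$ forces $\operatorname{diam}C>0$. □

We turn to $\alpha\le1/2$. First we construct a nearly Euclidean Hessian metric with a stable closed geodesic. We regard $\mathbb C^{1+J}$ as a real Euclidean space.

**Lemma 3.3.** *Let $0<\alpha\le1/2$ and $0<\varepsilon<1/2$. There are*

- *an integer $J\ge1$, with $J=1$ if $\alpha<1/2$;*
- *a one-parameter group $R_t$ of orthogonal maps of $\mathbb C^{1+J}$, of period $P$;*
- *an $R_t$-invariant $C^\infty$ function $f_0=\frac12|\cdot|^2+\psi_0$ with $\|\psi_0\|_{2,\alpha}<\varepsilon$;*
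- *a point $x_0$ with $|x_0|^2<4/3$;*

*such that the following holds. Near the orbit of $x_0$ there are smooth coordinates $(t,p)\in(\mathbb R/P\mathbb Z)\times V_0$, with $V_0$ a Euclidean space, in which the orbit is $\{p=0\}$ and the group translates $t$. In these coordinates, the metric $\nabla^2f_0$ gives a tangent vector $(\tau,w)$ the squared length*
$$(1+|p|^2)\tau^2+|w+\tau\Omega p|^2+O\big(|p|^3\tau^2+|p|^2|\tau||w|+|p||w|^2\big),\tag{3.3}$$
*where $\Omega$ is skew-symmetric. On the orbit, $\nabla^3f_0(\partial_t,\partial_t,\partial_t)$ is a negative constant.*

*Proof.* **Step 1. The perturbation.** For an integer $k\ge1$ and $j=1,\dots,J$, put
$$k_j=4^jk,\qquad \epsilon_j=\frac{2}{\sqrt{Jk_j((k_j+1)^2+1)}} .$$
Write points as $(z,w_1,\dots,w_J)$ with $z=re^{i\theta}$. Let $R_t=e^{tA}$ multiply $z$ by $e^{it}$ and $w_j$ by $e^{ik_jt}$.

Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Define
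$$\Psi(s,\vartheta,w)=\chi(s)\chi(|w|)\operatorname{Re}\big(\bar we^{(1+i)s+i\vartheta}\big),\qquad\psi_j=\frac{\epsilon_j}{k_j}\Psi(k_j\log r,k_j\theta,k_jw_j).$$
Each $\psi_j$ is smooth and invariant. For $0\le m\le3$, with an absolute constant $c$,
$$\|\nabla^m\psi_j\|_\infty\le cJ^{-1/2}k_j^{m-5/2}.$$
Put $f_1=\frac12|\cdot|^2-\sum_j\psi_j$. Then
$$\|\nabla^2f_1(x)-\nabla^2f_1(y)\|\le cJ^{-1/2}\sum_j\min\{k_j^{-1/2},\,k_j^{1/2}|x-y|\}.$$

Summing two geometric series bounds the right side by $cJ^{-1/2}|x-y|^{1/2}$. For $J=1$ it is also at most $ck^{\alpha-1/2}|x-y|^\alpha$. We can therefore make $\|\sum_j\psi_j\|_{2,\alpha}<\varepsilon/2$. Take $J=1$ and $k$ large if $\alpha<1/2$, and take $J$ large if $\alpha=1/2$.

**Step 2. The orbit.** For an invariant function $f$, differentiation along orbits gives
$$\langle\nabla f,Ax\rangle=0,\qquad\nabla^2f\,Ax=A\nabla f,\qquad\nabla^3f(Ax,Ax,Ax)=2\langle\nabla f,A^3x\rangle.\tag{3.4}$$
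In particular, the squared speed of the orbit through $x$ is
$$\mathcal E(x):=\langle Ax,\nabla^2f(x)Ax\rangle=-\langle\nabla f(x),A^2x\rangle.\tag{3.5}$$

Put $\omega_j=w_je^{-ik_j\theta}$, $h_j(r)=\epsilon_jr^{(1+i)k_j}$ and $b_j(r)=\frac{k_j+1+i}{2k_j}h_j(r)$. Where the cutoffs equal $1$, we have $\psi_j=\operatorname{Re}(\bar\omega_jh_j)$. The vector field $-A^2x$ is $r\partial_r+\sum_jk_j^2\,\omega_j\cdot\partial_{\omega_j}$. So, for $f=f_1$ in that region, completing squares gives
$$\mathcal E=r^2+\sum_jk_j^2|\omega_j-b_j(r)|^2-\sum_j\frac{r^{2k_j}}{Jk_j}.$$

Let $x_0=(1,b_1(1),\dots,b_J(1))$. Since $k_j|b_j(1)|=(Jk_j)^{-1/2}\le\frac12$, this formula holds near $x_0$, and $|x_0|^2<4/3$. The formula shows that $d\mathcal E(x_0)=0$.

The $w_j$-component of $\nabla f_1(x_0)$ is $b_j(1)-\epsilon_j$. Hence (3.4) gives
$$\nabla^3f_1(Ax_0,Ax_0,Ax_0)=2\langle\nabla f_1(x_0),(A^3+A)x_0\rangle=-\sum_j(k_j^2-1)\epsilon_j^2<0 .$$

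**Step 3. The normal form.** Rescale $A$ by a positive factor so that $\mathcal E(x_0)=1$. Let $V_0$ be the orthogonal complement of $Ax_0$ for the inner product $\nabla^2f_1(x_0)$, equipped with that inner product. The circle acts freely near $x_0$, so $(t,p)\mapsto R_t(x_0+p)$ gives coordinates near the orbit. By (3.4), the metric in these coordinates is
$$\mathcal E(x_0+p)\tau^2+2\tau\langle A\nabla f_1(x_0+p),w\rangle+(1+O(|p|))|w|^2 .$$
The middle term equals $2\tau\langle(S+\Omega)p,w\rangle_{V_0}+O(|p|^2|\tau||w|)$, for some symmetric $S$ and skew-symmetric $\Omega$.

Let $f_0=f_1+\pi(p)\chi(|p|/\varrho)$, where $\pi$ is a homogeneous cubic on $V_0$ and $\varrho$ is small. The added term is invariant. It changes the gradient by $O(|p|^2)$ and the Hessian by $O(|p|)$. It therefore leaves $S$ and $\Omega$ unchanged, and by (3.4) it preserves the third derivative computed in Step 2.

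By (3.5), the added term changes $\mathcal E$ by $\partial_y\pi(p)+O(|p|^3)$, where $y$ is the $V_0$-component of $-A^2x_0$. We have $y\ne0$, since $A^2x_0$ is not parallel to $Ax_0$. Every quadratic form is thus $\partial_y\pi$ for some cubic $\pi$. Choose $\pi$ so that, for $f_0$,
$$\mathcal E(x_0+p)=1+|p|^2+|\Omega p|^2+O(|p|^3).$$

The added term has $\|\cdot\|_{2,\alpha}$-norm $O(\varrho^{1-\alpha})$, which is below $\varepsilon/2$ for small $\varrho$. Finally, replacing the coordinate $t$ by $t+\frac12\langle Sp,p\rangle_{V_0}$ removes $S$ and gives (3.3). □

Inequality (1.1) has a minimum on the right but a fixed order of arguments on the left. By (2.2), a point of $Tx$ can copy a short move of $x$ in a direction where $\nabla^3f$ is negative, but not in the opposite direction. To obtain good directions that positively span, we use three copies of $f_0$:
$$f(x^1,x^2,x^3)=f_0(x^1)+f_0(x^2)+f_0(x^3)\qquad\text{on }\mathbb R^{6+6J}.$$

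Near the product of the three orbits we use coordinates $X=(t,p)\in\mathbb R^3\times V$, where $V=V_0^3$ and $t$ is lifted to $\mathbb R^3$. Sums and norms involving such $X$ are taken in these coordinates. The metric $g_p$ does not depend on $t$, and $g_0$ is the standard inner product. Let
$$\mathcal N=\Big\{\tfrac{(1,1,1)}{\sqrt3},\ \tfrac{(3,-2,-2)}{\sqrt{17}},\ \tfrac{(-2,3,-2)}{\sqrt{17}},\ \tfrac{(-2,-2,3)}{\sqrt{17}}\Big\}.$$
Every $n\in\mathcal N$ is a unit vector with $\sum_in_i^3>0$ and $|n_i|>2/5$. The origin is interior to the convex hull of $\mathcal N$.

For $n\in\mathcal N$, $\eta>0$, $X=(t,p)$ and $Y=(s,q)$, define
$$\Theta_n(X)=\sum_{i=1}^3\Big(n_it_i-\tfrac12|n_i||p_i|^2\Big),\qquad\Phi_n(X,Y)=\Theta_n(Y)-\Theta_n(X)-\eta|q-p| .$$
Thus $\Phi_n$ measures the lead of $Y$ over $X$ in the direction $n$. The next lemma says that $Y$ can keep its lead.

**Lemma 3.4.** *Let $M\ge12$, and let $\eta>0$ be sufficiently small, depending on $M$ and $f$. Suppose that $X=(t,p)$, $X'=(t',p')$ and $Y=(s,q)$ satisfy*
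$$|p|\le M\eta,\qquad|X'-X|\le M\eta^2,\qquad|q|\le12\eta .$$
*Then, for each $n\in\mathcal N$, there is $Y'=(s',q')$ with $|q'|\le12\eta$ and $|Y'-Y|\le2|X'-X|$ such that*
$$D_f(Y,Y')=\min\{D_f(X,X'),D_f(X',X)\},\qquad\Phi_n(X',Y')\ge\Phi_n(X,Y).$$

*Proof.* We may assume $X'\ne X$. All implied constants are independent of $\eta$. Write the minimum as $\ell^2/2$. Then $\ell=(1+O(\eta))|X'-X|=O(\eta^2)$.

**Step 1. The gradient of $\Theta_n$.** Since $\Omega$ is skew-symmetric,
$$d\Theta_n(\tau,w)=\sum_i\big(n_i\tau_i-|n_i|\langle p_i,w_i+\tau_i\Omega p_i\rangle\big).$$
Let $Z(p)=(\tau,w)$ be the $g_p$-gradient of $\Theta_n$. By (3.3),
$$\tau_i=n_i(1-|p_i|^2)+O(|p|^3),\qquad w_i+\tau_i\Omega p_i=-|n_i|p_i+O(|p|^2).$$
With $(Bp)_i=|n_i|p_i+n_i\Omega p_i$, it follows that
$$g_p(Z,Z)=1+O(|p|^3),\qquad Z(p)=(n,-Bp)+O(|p|^2).\tag{3.6}$$

Let $Z^V$ be the $V$-component of $Z$, and put $e=q-p$. The field $Z$ is smooth and $\langle Be,e\rangle\ge\frac25|e|^2$. Hence, for small $\eta$,
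$$|e+\ell(Z^V(q)-Z^V(p))|\le(1-\tfrac\ell3)|e|,\qquad|q+\ell Z^V(q)|\le(1-\tfrac\ell3)|q|.\tag{3.7}$$

**Step 2. Cost and progress of a move.** For a move from $X$ to $X+\ell(Z(p)+U)$, define
$$\mathcal L(\ell,p,U)=2\ell^{-2}D_f\big(X,X+\ell(Z(p)+U)\big),$$
$$\mathcal S(\ell,p,U)=\ell^{-1}\big[\Theta_n(X+\ell(Z(p)+U))-\Theta_n(X)\big],\qquad\mathcal Q=\tfrac12(\mathcal L+1)-\mathcal S .$$
These functions do not depend on $t$. By Taylor's formula they extend smoothly to $\ell=0$, where
$$\mathcal L=g_p(Z,Z)+2\,d\Theta_n(U)+g_p(U,U),\qquad\mathcal Q=\tfrac12g_p(U,U)+\tfrac12\big(1-g_p(Z,Z)\big).$$
Put $Z_0=(n,0)$. For $\ell=O(\eta^2)$ and $p,U=O(\eta)$, (3.6) gives
$$\partial_p\mathcal L=O(\eta),\quad\partial_U\mathcal L\cdot Z_0=2+O(\eta),\quad\partial_p\mathcal Q=O(\eta^2),\quad\partial_U\mathcal Q=O(\eta).\tag{3.8}$$
For bounded $U$, the boundedness of $\partial_\ell\partial_U\mathcal Q$ gives
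$$\mathcal Q(\ell,p,U)=\mathcal Q(\ell,p,0)+\tfrac12g_p(U,U)+O(\ell|U|).\tag{3.9}$$

Now write $X'=X+\ell(Z(p)+U)$, so that $U=O(1)$. On the product of the orbits, $\nabla^3f(Z_0,Z_0,Z_0)<0$ because $\sum_in_i^3>0$. By (2.2), there is $u_0>0$, independent of small $\eta$, such that $D_f(X,X')\le D_f(X',X)$ whenever $|U|\le u_0$. In that case $\mathcal L(\ell,p,U)=1$. In every case, (2.2) gives $\mathcal L(\ell,p,U)=1+O(\ell)$. Together these yield
$$\mathcal L(\ell,p,U)=1+O(\ell|U|).\tag{3.10}$$

We shall take $Y'=Y+\ell(Z(q)+U')$ with $U'=O(\eta)$ and $\mathcal L(\ell,q,U')=1$. This gives the required value of $D_f(Y,Y')$ and the bound on $|Y'-Y|$. It remains to arrange that $|q'|\le12\eta$ and that
$$\Delta:=\Phi_n(X',Y')-\Phi_n(X,Y)=\ell\big[\mathcal S(\ell,q,U')-\mathcal S(\ell,p,U)\big]+\eta\big(|e|-|q'-p'|\big)$$
is nonnegative.

**Step 3. The case $|U|\le4\eta$.** Here $\mathcal L(\ell,p,U)=1$. By (3.8) and the intermediate value theorem, we can take $U'=U+\zeta Z_0$ with $\zeta=O(\eta|e|)$. Then
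$$\mathcal S(\ell,q,U')-\mathcal S(\ell,p,U)=\mathcal Q(\ell,p,U)-\mathcal Q(\ell,q,U')=O(\eta^2|e|).$$
The vector $Z_0$ has no $V$-component. So (3.7) gives
$$|q'-p'|\le(1-\tfrac\ell3)|e|,\qquad|q'|\le(1-\tfrac\ell3)12\eta+4\eta\ell=12\eta .$$
Hence $\Delta\ge\ell|e|(\eta/3-O(\eta^2))\ge0$.

**Step 4. The case $|U|>4\eta$.** Since $\mathcal L(\ell,q,0)=1+O(\eta^2)$, we can take $U'=\zeta Z_0$ with $\zeta=O(\eta^2)$. By (3.8)–(3.10),
$$\mathcal S(\ell,q,U')=1-\mathcal Q(\ell,p,0)+O(\eta^3),$$
$$\mathcal S(\ell,p,U)=1-\mathcal Q(\ell,p,0)-\tfrac12g_p(U,U)+O(\eta^2|U|).$$
By (3.7), $|q'|\le|q|$ and $|q'-p'|\le|e|+\ell|U|$. Also $\frac12g_p(U,U)\ge\frac38|U|^2\ge\frac32\eta|U|$. Hence $\Delta\ge\ell|U|(\eta/2-O(\eta^2))\ge0$. □

**Theorem 3.3.** *Let $0<\alpha\le1/2$ and $0<\varepsilon<1/2$. There is an integer $m=m(\alpha,\varepsilon)$, with $m=12$ if $\alpha<1/2$, such that the following holds. On every real Hilbert space of dimension at least $m$ there is a $C^\infty$ function $\psi$ with $\|\psi\|_{2,\alpha}<\varepsilon$ such that the closed unit ball fails the Lim property for $f=\frac12\|\cdot\|^2+\psi$.*

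*Proof.* Apply Lemma 3.3 with $\varepsilon/6$, and form $f$ on $\mathbb R^m$ as above, where $m=6+6J$. Let $\eta$ be small, and let $\Sigma$ be the compact set of points with coordinates $(s,q)$ satisfying $|q|\le12\eta$. It lies in the ball of radius $2$.

**Step 1. The mapping.** For $x$ in the coordinate neighbourhood, let $W(x)$ be the set of $y\in\Sigma$ for which some lifts $X=(t,p)$ of $x$ and $Y=(s,q)$ of $y$ satisfy
$$\Phi_n(X,Y)<\eta^2\qquad\text{for all }n\in\mathcal N.\tag{3.11}$$
For other $x$, put $W(x)=\emptyset$. Define
$$Tx=\Sigma\setminus W(x).$$
The set $W(x)$ is relatively open, so $Tx$ is compact. If $x\in\Sigma$, then $x\in W(x)$. Hence $F(T)=\emptyset$.

Since $|q|\le12\eta$, condition (3.11) implies
$$\langle n,s-t\rangle<85\eta^2+\eta|p|-\tfrac15|p|^2<87\eta^2\qquad(n\in\mathcal N).$$
A convex combination of the left sides vanishes, so the middle expression is positive. As $\mathcal N$ positively spans $\mathbb R^3$, we conclude that
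$$|p|\le24\eta,\qquad|s-t|\le M_1\eta^2,\tag{3.12}$$
with an absolute constant $M_1$. In particular, $Tx\ne\emptyset$ for small $\eta$.

**Step 2. Nonexpansiveness.** Let $x,x'\in\mathbb R^m$ and $y\in Tx$, and put $D=\min\{D_f(x,x'),D_f(x',x)\}$. We need $y'\in Tx'$ with $D_f(y,y')\le D$. If $y\in Tx'$, take $y'=y$. Otherwise choose lifts $X',Y$ of $x',y$ satisfying (3.11).

Increase the first coordinate of $Y$ by $3M_1\eta^2$. By (3.12), the resulting point $y''$ lies in $Tx'$. Moreover $D_f(y,y'')\le M_2\eta^4$, with $M_2$ independent of $\eta$. This settles the case $D\ge M_2\eta^4$.

If $D<M_2\eta^4$, strong convexity gives $|x-x'|=O(\eta^2)$. Then $x$ has a lift $X$ for which $X,X',Y$ satisfy the hypotheses of Lemma 3.4, with $M$ independent of $\eta$. Since $y\notin W(x)$, there is $n\in\mathcal N$ with $\Phi_n(X,Y)\ge\eta^2$. Lemma 3.4 gives $y'\in\Sigma$, with a lift $Y'$, such that
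$$D_f(y,y')=D,\qquad\Phi_n(X',Y')\ge\eta^2,\qquad|s'-t'|=O(\eta^2).$$

Thus the pair $(X',Y')$ violates (3.11). Any other pair of lifts of $(x',y')$ either differs from it by a common translation, which preserves $\Phi_n$, or violates (3.12). Hence $y'\in Tx'$, and (1.1) holds.

**Step 3. Scaling and dimension.** Replace $f(x)$ by $\frac14f(2x)$ and $Tx$ by $\frac12T(2x)$. The values of $T$ now lie in the unit ball, and the perturbation has norm less than $\varepsilon$. On $\mathbb R^m\oplus H'$, use the function $f(x)+\frac12\|x'\|^2$ and the mapping $(x,x')\mapsto Tx\times\{0\}$. □

The function $f$ in Theorem 3.3 satisfies $\frac12I\le\nabla^2f\le\frac32I$. Thus both $f$ and its conjugate are strongly convex, as required in [19]. By Theorem 3.1, no such example can have compact convex values.

**Theorem 3.4.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $0<\alpha\le1$. The following are equivalent.*

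1. *There is $\varepsilon\in(0,\frac12)$ such that the closed unit ball has the Lim property for $\frac12\|\cdot\|^2+\psi$ whenever $\|\psi\|_{2,\alpha}<\varepsilon$.*
2. *$\alpha>1/2$.*

*Proof.* If $\alpha>1/2$, apply Theorem 3.2 with $\mu=\frac12$, $\Lambda=\frac32$ and $\kappa=\varepsilon$. If $\alpha\le1/2$, apply Theorem 3.3. □

## 4. APPLICATION

In this section we multiply the function $\psi$ of Theorem 3.3 by a fixed smooth cutoff, equal to $1$ on the ball of radius $2$ and supported in the ball of radius $3$. This increases $\|\psi\|_{2,\alpha}$ by at most a constant factor and does not change $D_f$ on the unit ball.

### 4.1. The Lyapunov Functional

Lim's theorem holds for every uniformly convex norm. Its analogue for the Lyapunov functional of the same norm can fail.

**Corollary 4.1.** *For every $\varepsilon\in(0,1)$ there is a norm on $\mathbb R^{13}$, of class $C^\infty$ away from the origin, with the following properties. The Hessian of $\frac12\|\cdot\|^2$ is within $\varepsilon$ of the identity away from the origin, and some compact convex set fails the Lim property for $\frac12\|\cdot\|^2$.*

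*Proof.* Take $\psi$ on $\mathbb R^{12}$ with $\alpha=1/4$, and define
$$h(x,s)=\tfrac12(|x|^2+s^2)+s^2\psi(x/s),$$
where the last term is zero for $s=0$. This function is even, homogeneous of degree two and smooth away from the origin. Its Hessian differs from the identity by $O(\|\psi\|_{2,\alpha})$. For small $\psi$, it follows that $\sqrt{2h}$ is a norm with the stated regularity.

On the hyperplane $s=1$ we have $h=f+\frac12$, so $D_h=D_f$ there. The set $\{(x,1):|x|\le1\}$ therefore fails the Lim property for $h$. □

### 4.2. Fixed Points on Small Sets

**Corollary 4.2.** *Let $f\in C^2(\ell_2)$ be strongly convex, with locally $\alpha$-Hölder Hessian. If $\alpha>1/2$, every point has a neighbourhood whose nonempty closed convex subsets all have the Lim property for $f$. For $\alpha=1/2$, there is such an $f$ for which this fails at the origin.*

*Proof.* The first assertion follows from Theorem 3.2. For the second, choose disjoint balls $B(c_i,3r_i)$ with $c_i\to0$, $r_i\le1$ and $r_i\to0$. For $i\ge1$, take cut-off perturbations $\psi^{(i)}$ as above with $\|\psi^{(i)}\|_{2,1/2}\le2^{-i-1}r_i$. The series
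$$\psi(x)=\sum_ir_i^2\,\psi^{(i)}\big((x-c_i)/r_i\big)$$
converges in $\|\cdot\|_{2,1/2}$, and its sum has norm at most $\frac12$. By scaling, each closed ball $B(c_i,r_i)$ fails the Lim property for $\frac12\|\cdot\|^2+\psi$. □

## 5. EXAMPLES

**Example 5.1.** Let $E=L^p$ with $1<p<\infty$, and let $f=\frac12\|\cdot\|^2$. Then (A1) holds for every nonempty bounded closed convex set $C$. By Theorem 3.1, every Bregman nonexpansive $T:C\to K(C)$ with convex values has a fixed point. Such a mapping is therefore quasi-Bregman nonexpansive in the sense of [19], with no separate assumption on $F(T)$.

**Example 5.2.** On $\ell_2$, let $f(x)=\frac12\|x\|^2+\sum_i|x_i|^p$ with $5/2<p\le3$. The Hessian is diagonal, with entries $1+p(p-1)|x_i|^{p-2}$. On the unit ball, (A2) holds with $\mu=1$, $\Lambda=7$, $\kappa=6$ and $\alpha=p-2$. Hence all nonempty closed convex subsets of the unit ball of sufficiently small diameter have the Lim property for $f$, although $f$ is not of class $C^3$.

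## 6. CONCLUSIONS

We studied the existence of fixed points for the multi-valued Bregman nonexpansive mappings of [19] on bounded closed convex sets. Under (A1), compact convex values suffice in every reflexive space. For general compact values in an infinite-dimensional Hilbert space, Lim's theorem survives all small $C^{2,\alpha}$ perturbations of $\frac12\|\cdot\|^2$ exactly when $\alpha>1/2$.

We have not determined the least dimension of a counterexample, nor what happens at $\alpha=1/2$ in a fixed finite dimension. We also leave open whether Theorem 3.1 extends to noncompact values in $CB(C)$.

## REFERENCES

[1] Bramson, M.; Burdzy, K.; Kendall, W. Rubber bands, pursuit games and shy couplings. arXiv:1207.0597.

[2] Campanato, S. Proprietà di hölderianità di alcune classi di funzioni. *Ann. Scuola Norm. Sup. Pisa* **17** (1963), 175–188.

[3] De Lellis, C.; Inauen, D. $C^{1,\alpha}$ isometric embeddings of polar caps. arXiv:1809.04161.

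[4] Friz, P. K.; Hairer, M. *A Course on Rough Paths*. Springer, Cham, 2014.

[5] Heinrich, S. Ultraproducts in Banach space theory. *J. Reine Angew. Math.* **313** (1980), 72–104.

[6] Huang, Y.-Y.; Jeng, J.-C.; Kuo, T.-Y.; Hong, C.-C. Fixed point and weak convergence theorems for point-dependent $\lambda$-hybrid mappings in Banach spaces. *Fixed Point Theory Appl.* **2011**, 2011:105.

[7] Kakutani, S. A generalization of Brouwer's fixed point theorem. *Duke Math. J.* **8** (1941), 457–459.

[8] Lami Dozo, E. Multivalued nonexpansive mappings and Opial's condition. *Proc. Amer. Math. Soc.* **38** (1973), 286–292.

[9] Lim, T.-C. A fixed point theorem for multivalued nonexpansive mappings in a uniformly convex Banach space. *Bull. Amer. Math. Soc.* **80** (1974), 1123–1126.

[10] López-Acedo, G.; Nicolae, A.; Piątek, B. "Lion-Man" and the fixed point property. arXiv:1712.04005.

[11] Lytchak, A. Almost convex subsets. *Geom. Dedicata* **115** (2005), 201–218.

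[12] Lytchak, A.; Yaman, A. On Hölder continuous Riemannian and Finsler metrics. *Trans. Amer. Math. Soc.* **358** (2006), 2917–2926.

[13] Markin, J. T. A fixed point theorem for set valued mappings. *Bull. Amer. Math. Soc.* **74** (1968), 639–640.

[14] Muoi, B. N.; Wong, N.-C. Bregman nonexpansive type actions of semitopological semigroups. arXiv:2007.12017.

[15] Nadler, S. B., Jr. Multi-valued contraction mappings. *Pacific J. Math.* **30** (1969), 475–488.

[16] Phelps, R. R. *Convex Functions, Monotone Operators and Differentiability*. Second edition. Lecture Notes in Mathematics, 1364. Springer, Berlin, 1993.

[17] Shahzad, N.; Zegeye, H. Convergence theorem for common fixed points of a finite family of multi-valued Bregman relatively nonexpansive mappings. *Fixed Point Theory Appl.* **2014**, 2014:152.

[18] Young, L. C. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67** (1936), 251–282.

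[19] Zegeye, S. B.; Sangago, M. G.; Zegeye, H.; Woldeamanuel, S. T.; Kaelo, P. An inertial method for approximating solutions of split equality problems for generalized mixed equilibrium and fixed points of multi-valued mappings in Banach spaces. *Creat. Math. Inform.* **35** (2026), no. 2, 291–319.
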